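# A Strongly Regular SOCCVI Problem That Fails Clarke's Test for Every Blockwise Choice of Lipschitz Complementarity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Karush-Kuhn-Tucker (KKT) system of a second-order cone constrained variational inequality (SOCCVI) is usually turned into an equation by applying a complementarity function to each cone. One then tests whether all matrices in Clarke's generalized Jacobian are nonsingular. We ask how much can be gained by changing the functions, when all locally Lipschitz ones are allowed. First, suppose that two-dimensional cones are written as pairs of half-lines. If some choice of functions passes the test at a KKT point under every scaling of the constraints by cone automorphisms, then so does the metric projector, and an explicit condition describes exactly when this happens. Second, for every $d\ge3$ there is a strongly regular linear problem, with one $d$-dimensional cone and finitely many sign constraints, at which every choice fails, even one designed for that problem. The number of sign constraints comes from a compactness argument and is not estimated.

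## Keywords

Second-Order Cone, Variational Inequality, Complementarity Function, Clarke's Generalized Jacobian, Strong Regularity

## 1. Introduction

Equation reformulations are a basic tool for complementarity problems and variational inequalities, see [1]. The two best known use the natural residual (NR) and the Fischer-Burmeister (FB) function, and both extend to second-order cones [2]. Sun and Zhang [3] treated the SOCCVI problem with the FB function. Liu, Sun and Wang [4] replaced it by the metric projector. They derived nonsingularity of the KKT Jacobian from a second-order sufficient condition, constraint nondegeneracy and a strict complementarity assumption. This change of function suggests the question studied here: for a given SOCCVI problem, how much can be gained by choosing the complementarity functions well?

The SOCCVI problem asks for $a\in Q$ such that

$$\langle f(a),b-a\rangle\ge0\quad\forall b\in Q,\qquad Q=\{a\in\mathbb R^n\mid g(a)=0,\ h(a)\in\mathcal K\}.\tag{1}$$

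Here $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, while $g:\mathbb R^n\to\mathbb R^m$ and $h=(h^1,\dots,h^r):\mathbb R^n\to\mathbb R^l$ are $C^2$. The cone is $\mathcal K=\mathcal K^{l_1}\times\dots\times\mathcal K^{l_r}$, where $\mathcal K^d=\{(x_0,\bar x)\in\mathbb R^d\mid x_0\ge\|\bar x\|\}$ and $\mathcal K^1=\mathbb R_+$. A constraint in $\mathcal K^2$ is a pair of scalar inequalities, and we assume it is written that way. Thus $l_i\ne2$.

Put $L_f(a,\mu,\lambda)=f(a)+Jg(a)^T\mu-Jh(a)^T\lambda$ and

$$\Omega=\Omega(\mathcal K)=\{(x,y)\in\mathcal K\times\mathcal K\mid\langle x,y\rangle=0\}.$$

The KKT conditions are $L_f=0$, $g(a)=0$ and $(h(a),\lambda)\in\Omega$.

A *C-function* for $\mathcal K\subset\mathbb R^l$ is a locally Lipschitz map $\phi:\mathbb R^{2l}\to\mathbb R^l$ whose zero set is $\Omega(\mathcal K)$. No homogeneity, symmetry or semismoothness is required. An example is $\phi_{\rm NR}(x,y)=x-\Pi(x-y)$, where $\Pi$ is the metric projector onto the cone. Given a C-function $\phi_i$ for each $\mathcal K^{l_i}$, the KKT conditions become

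$$H(a,\mu,s,\lambda)=\big(L_f(a,\mu,\lambda),\ g(a),\ h(a)-s,\ \phi_1(s^1,\lambda^1),\dots,\phi_r(s^r,\lambda^r)\big)=0.\tag{2}$$

The functions *pass Clarke's test* at a KKT point if every matrix in the generalized Jacobian $\partial H$ [5] at that point is nonsingular. Eliminating the slack $s$ does not change the test when $h(a)=a$. Nor does it for $\phi_{\rm NR}$, because $(a,\lambda)\mapsto(a,h(a)-\lambda)$ is a diffeomorphism.

For scalar constraints, strong regularity in the sense of Robinson [6] implies that both NR and FB pass, see [1] [7]. At local minimizers of second-order cone programs, strong regularity was characterized in [8]. There it is equivalent to Clarke's test for NR [9] and for FB [10], and [11] extends the former result to a class of composite problems. Strong regularity has also been identified with the Aubin property [12], even without optimality or symmetry [13]. Pang, Sun and Sun [14] studied it for Lorentz complementarity problems through the B-subdifferential and degree theory. It is classical that one given Lipschitz homeomorphism can fail Clarke's test, see [15]. The nonsingularity results that we know concern a fixed function or an explicit family of functions.

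We prove two results about all C-functions at once. Replacing $h^i$ by $G_ih^i$, where $G_i$ is a linear automorphism of $\mathcal K^{l_i}$, changes neither $Q$ nor strong regularity (compare [16]). We call this a *scaling*. Theorem 3.1 shows that if any choice of C-functions passes under all scalings, then the metric projector does too, and it describes exactly when this happens. Theorem 4.1 drops every invariance requirement. It gives one strongly regular problem at which no C-functions in (2) pass, even if they are chosen with full knowledge of the problem.

## 2. Preliminaries

Let $e=(1,0,\dots,0)^T$, $R=\operatorname{diag}(1,-I)$ and $\delta(x)=x^TRx$. A vector $u\ne0$ with $\delta(u)=0$ is called *null*. Nonparallel null vectors $u,u'\in\mathcal K^d$ satisfy $\langle Ru,u'\rangle>0$. The automorphisms of $\mathcal K^d$ are the matrices $G$ with $Ge\in\mathcal K^d$ and $G^TRG=\gamma R$ for some $\gamma>0$ [17]. Up to invertible linear changes of variables and equations, scaling $h^i$ by $G$ is the same as replacing $\phi_i$ by

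$$\phi_i^G(x,y)=\phi_i(Gx,G^{-T}y).$$

We write $\mathrm{LCP}(M,\mathcal K)$ for problem (1) with $f(a)=Ma$, $h(a)=a$ and no equality constraints. It is always considered at the KKT point $a=\lambda=0$.

The first lemma is known, see [14, Lemma 14] and [12].

**Lemma 2.1.** *Let $d\ge3$. The projector onto $\mathcal K^d$ is smooth where $\delta\neq0$. For a unit null vector $u\in\mathcal K^d$, put $v=Ru$ and $V(u,\theta)=uu^T+\theta(I-uu^T-vv^T)$. Then for $t>0$,*

$$\partial\Pi(tu)=\{I-\theta vv^T\mid\theta\in[0,1]\},\qquad\partial\Pi(-tv)=\{\theta uu^T\mid\theta\in[0,1]\}.$$

*The set $\partial\Pi(0)$ is the convex hull of $0$, $I$ and all $V(u,\theta)$ with $\theta\in[0,1]$.*

For $z\in\Omega$, let $D(z)$ be the set of directions $\tau$ with $\operatorname{dist}(z+t\tau,\Omega)=o(t)$ as $t\downarrow0$. Put $\Gamma(\mathcal K)=\operatorname{cl}(\Omega-\Omega)$. The next lemma describes kernels that no C-function can avoid. Averaging over cubes, used in part (b), is a familiar device, see [18].

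**Lemma 2.2.** *Let $\phi$ be a C-function for $\mathcal K$ and let $z\in\Omega$.*

*(a) Each vector in $\operatorname{cl}(D(z)-D(z))$ is annihilated by some $W\in\partial\phi(z)$. In particular, each vector in $\Gamma(\mathcal K)$ is annihilated by some $W\in\partial\phi(0)$.*

*(b) If $D(z)$ contains a nonempty relatively open subset of a subspace $T$, then $T\subset\ker W$ for some $W\in\partial\phi(0)$.*

**Proof.** Recall that $\partial\phi$ is upper semicontinuous with compact convex values.

(a) For $\tau,\tau'\in D(z)$ we have $\phi(z+t\tau)-\phi(z+t\tau')=o(t)$. By the mean value theorem [5, Proposition 2.6.5], this difference equals $tW_t(\tau-\tau')$, with $W_t$ in the convex hull of the generalized Jacobians along the segment. Any cluster point of $W_t$ lies in $\partial\phi(z)$ and annihilates $\tau-\tau'$. Compactness extends this to the closure. Finally, $D(0)=\Omega$.

(b) Take a cube $\Sigma\subset T\cap D(z)$ of full dimension in $T$. By the theorems of Rademacher and Fubini, there is $z_t$ with $\|z_t-z\|\le t^2$ such that $\phi$ is differentiable at almost every point of $z_t+T$. The maps $\psi_t(\tau)=\phi(z_t+t\tau)/t$ have a common Lipschitz constant on $\Sigma$ and tend to zero pointwise, hence uniformly.

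Let $W_t$ be the mean of $J\phi(z_t+t\tau)$ over $\tau\in\Sigma$. If $b$ is an edge vector of $\Sigma$, then $W_tb$ is the difference of the means of $\psi_t$ over two opposite faces, so $W_tb\to0$. A cluster point of $W_t$ is therefore an element of $\partial\phi(z)$ that annihilates $T$. Since $D(\varepsilon z)=D(z)$ for $\varepsilon>0$, we may replace $z$ by $\varepsilon z$ and let $\varepsilon\downarrow0$. $\square$

For $W=[A,B]\in\mathbb R^{d\times2d}$ define $W^\sharp\zeta=(B^T\zeta,-A^T\zeta)$. If $(p,q)=W^\sharp\zeta$, then

$$(AG+BG^{-T}M)^T\zeta=M^TG^{-1}p-G^Tq.\tag{3}$$

For a null vector $u\in\mathcal K^d$ put

$$S(u)=\{(su+w,\ tRu-w)\mid s,t\in\mathbb R,\ w\perp u,\ w\perp Ru\}.$$

Such a vector $w$ is orthogonal to $e$, so every $(p,q)\in S(u)$ satisfies

$$\delta(p)=\delta(q)=-\|w\|^2.\tag{4}$$

**Lemma 2.3.** *Let $\phi$ be a C-function for $\mathcal K^d$, $d\ge3$, and let $u\in\mathcal K^d$ be null. Each subspace $T$ in the list*

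$$\mathbb R^d\times\{0\},\quad\{0\}\times\mathbb R^d,\quad\mathbb Ru\times u^\perp,\quad u^\perp\times\mathbb Ru,\quad S(u)\tag{5}$$

*is annihilated by some $W\in\partial\phi(0)$. If this $W$ has rank $d$, then $W^\sharp$ is an isomorphism of $\mathbb R^d$ onto $T$.*

**Proof.** We apply Lemma 2.2(b). The first, second and last subspaces are the tangent spaces of $\Omega$ at its smooth points $(e,0)$, $(0,e)$ and $(u,Ru)$.

For the third, let $\eta\perp u$ and take a smooth curve $y(t)$ in the boundary of $\mathcal K^d$ with $y(0)=Ru$ and $y'(0)=\eta$. For $s>0$ and $t\ge0$, the curve $(tsRy(t),y(t))$ lies in $\Omega$. Hence $(su,\eta)\in D(0,Ru)$. The fourth subspace is symmetric to the third.

If $W$ annihilates $T$, each $(p,q)$ in the range of $W^\sharp$ satisfies $\langle p,\eta\rangle=\langle q,\xi\rangle$ for all $(\xi,\eta)\in T$. These equations define a space of dimension $d$. In all five cases this space contains $T$, so it equals $T$. $\square$

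When $\delta(p)\delta(q)\ne0$, put $\kappa(p,q)=\langle p,q\rangle/\sqrt{|\delta(p)\delta(q)|}$.

**Lemma 2.4.** *Suppose that $\delta(p)\delta(p')>0$, $\delta(q)\delta(q')>0$ and $\kappa(p,q)=\kappa(p',q')$. Suppose also that $\delta(p)\delta(q)<0$ or $|\kappa(p,q)|<1$. Then $(p',q')=c(Gp,G^{-T}q)$ for some $c\ne0$ and some automorphism $G$ of $\mathcal K^d$.*

**Proof.** Choose $\alpha,\beta>0$ with $\delta(\alpha p)=\delta(p')$ and $\delta(\beta q)=\delta(q')$. The pairs $(\alpha p,\beta Rq)$ and $(p',Rq')$ have the same Gram matrix for the form $x^TRy$. Its determinant $\delta(p')\delta(q')-\langle p',q'\rangle^2$ is nonzero.

Witt's extension theorem gives $\Lambda$ with $\Lambda^TR\Lambda=R$ that maps the first pair to the second. Since $R\Lambda R=\Lambda^{-T}$, we get $p'=\alpha\Lambda p$ and $q'=\beta\Lambda^{-T}q$. Take $G=\pm\sqrt{\alpha/\beta}\,\Lambda$ and $c=\pm\sqrt{\alpha\beta}$, with the sign for which $Ge\in\mathcal K^d$. $\square$

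## 3. The Scaling-Invariant Condition and Nonsingularity Theorem

**Definition 3.1.** For $(x,y)\in\Omega(\mathcal K^d)$, $d\ne2$, define a set $\Delta(x,y)$ of pairs $(\xi,\eta)$ as follows.

**Case (I).** If $x+y\in\operatorname{int}\mathcal K^d$, then $\Omega$ is a smooth manifold of dimension $d$ near $(x,y)$, and $\Delta$ is its tangent space. This is $\{\eta=0\}$ if $y=0$, and $\{\xi=0\}$ if $x=0$. If $y=\sigma Rx\neq0$, it is $\{\langle y,\xi\rangle=0,\ \eta-\sigma R\xi\in\mathbb Ry\}$.

**Case (II).** If $x$ is null and $y=0$, then $\Delta=\{\eta\in\operatorname{span}(Rx),\ \langle\xi,\eta\rangle\le0\}$. If $x=0$ and $y$ is null, then $\Delta=\{\xi\in\operatorname{span}(Ry),\ \langle\xi,\eta\rangle\le0\}$.

**Case (III).** If $x=y=0$, then

$$\Delta=\{\langle\xi,\eta\rangle<0\}\cup\{\langle\xi,\eta\rangle=0,\ \delta(\xi)\delta(\eta)=0\}.$$

**Theorem 3.1.** *Let $(a^*,\mu^*,\lambda^*)$ be a KKT point of (1), with $l_i\ne2$ for all $i$. The following are equivalent.*

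*(i) There are C-functions $\phi_1,\dots,\phi_r$ that pass Clarke's test at this point under every scaling.*

*(ii) The natural residual passes Clarke's test at this point under every scaling.*

*(iii) The system*

$$J_aL_f(a^*,\mu^*,\lambda^*)t_a+Jg(a^*)^Tt_\mu-Jh(a^*)^Tt_\lambda=0,\qquad Jg(a^*)t_a=0\tag{6}$$

*has no nonzero solution with $(Jh^i(a^*)t_a,t_\lambda^i)\in\Delta(h^i(a^*),\lambda^{*i})$ for all $i$.*

We first treat a single cone. For $z\in\Omega(\mathcal K^d)$, let $\mathcal N(\phi,z)$ be the union of the kernels of all $W\in\partial\phi^G(z)$, over all automorphisms $G$.

**Lemma 3.1.** *The set $\Delta(z)$ is a union of $d$-dimensional subspaces, and it contains $\mathcal N(\phi_{\rm NR},z)$.*

**Proof.** The first claim is clear in Case (I). In Case (II) with $y=0$, the set $\Delta$ is the union over $\theta\in[0,1]$ of

$$\{(\xi,tRx)\mid\theta t+(1-\theta)\langle Rx,\xi\rangle=0\}.$$

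The case $x=0$ is symmetric. In Case (III), a pair with $\langle\xi,\eta\rangle<0$ lies on the graph of a negative definite matrix. Every other pair in $\Delta$ lies in one of the first four subspaces in (5). All these subspaces are contained in $\Delta$.

The map $(\xi,\eta)\mapsto(G\xi,G^{-T}\eta)$ carries $\Delta(x,y)$ onto $\Delta(Gx,G^{-T}y)$. So it suffices to prove the second claim for $G=I$. Then $W=[I-V,V]$ with $V\in\partial\Pi(x-y)$, and $\ker W$ consists of the pairs $(\xi,\eta)=(V\tau,V\tau-\tau)$. Since $0\preceq V\preceq I$,

$$\langle\xi,\eta\rangle=-\tau^TV(I-V)\tau\le0.$$

In Case (I), $\phi_{\rm NR}$ is smooth near $z$, so its $d$-dimensional kernel is the tangent space. Case (II) follows from Lemma 2.1.

In Case (III), only $d\ge3$ and $\langle\xi,\eta\rangle=0$ need attention. Then $V\xi=\xi$ and $V\eta=0$. Write $V$ as a convex combination of the matrices in Lemma 2.1, and let $V'$ be one with positive weight. All of these matrices lie between $0$ and $I$, so $V'\xi=\xi$ and $V'\eta=0$. If $V'=0$, or $V'=V(u,\theta)$ with $\theta<1$, this gives $\delta(\xi)=0$. If $V'=I$ or $V'=V(u,1)$, it gives $\delta(\eta)=0$. $\square$

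**Lemma 3.2.** *Let $\phi$ be any C-function for $\mathcal K^d$, $d\ne2$, and let $L\subset\mathbb R^{2d}$ be a subspace of dimension $d$. If $L\cap\mathcal N(\phi,z)=\{0\}$, then $L\cap\Delta(z)=\{0\}$.*

**Proof.** Unless $z=0$ and $d\ge3$, we have $\Delta(z)\subset D(z)-D(z)$, and Lemma 2.2(a) gives the result. The inclusion is clear in Case (I) and for $d=1$. In Case (II) with $y=0$, each element of $\Delta$ is, up to sign, $(\xi,0)-(0,tRx)$ with $\langle Rx,\xi\rangle\ge0$ and $t\ge0$. Both terms lie in $D(z)$. The case $x=0$ is symmetric.

Now let $z=0$ and $d\ge3$. By hypothesis, every $W\in\partial\phi(0)$ has rank $d$, and $L$ meets the subspaces (5) only at zero. Hence $L=\{(\xi,M\xi)\}$ with $M$ invertible, and

$$u^TMu\ne0,\qquad u^TM^{-1}u\ne0\qquad\text{for every null }u.\tag{7}$$

In view of (7), it remains to prove that $\xi^TM\xi\ge0$ for all $\xi$. Suppose this is false.

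*Step 1. The form changes sign.* We have $\mathcal K^d\times(-\mathcal K^d)\subset\Gamma$. By Lemma 2.2(a), the compact convex set $\{-M\xi\mid\xi\in\mathcal K^d,\ \xi_0=1\}$ is disjoint from $\mathcal K^d$. Separation gives $\zeta\in\mathcal K^d$ with $\zeta^TM\xi>0$ for all nonzero $\xi\in\mathcal K^d$. In particular, $\zeta^TM\zeta>0$.

The form $p^TMp$ is therefore indefinite. Choose $p^*\ne0$ at which it vanishes and near which it takes both signs, and put $q^*=M^Tp^*$. For $q=M^Tp$ we have

$$\langle p,q\rangle=p^TMp=q^TM^{-1}q.$$

So (7) gives $\delta(p^*)\delta(q^*)\ne0$. The two factors are not both positive, because $p^*\perp q^*$. Exchanging the arguments of $\phi$ replaces $M$ by $M^{-1}$ and exchanges $p^*$ and $q^*$. We may thus assume $\delta(q^*)<0$.

Let $\epsilon$ be the sign of $\delta(p^*)$. As $p$ runs through a small ball around $p^*$, the pairs $(p,q)=(p,M^Tp)$ satisfy

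$$\epsilon\,\delta(p)>0,\qquad\delta(q)<0,\tag{8}$$

and $\kappa(p,q)$ takes every value in some interval $(-\kappa_0,\kappa_0)$ with $0<\kappa_0<1$.

*Step 2. Choice of two matrices.* For null $u\in\mathcal K^d$, Lemma 2.3 gives $W_u\in\partial\phi(0)$ with $W_u^\sharp\zeta=(s_u(\zeta)u,\ q_u(\zeta))$. Here $s_u$ is a nonzero linear functional and $q_u$ maps onto $u^\perp$. We claim that one can choose $u$ and $W'=[A',B']\in\partial\phi(0)$ so that $s_u$ and the functional $\ell(\zeta)=\langle Ru,B'^T\zeta\rangle$ are linearly independent.

Take nonparallel null vectors $u_1,u_2\in\mathcal K^d$. If $s_{u_1}$ and $s_{u_2}$ are independent, choose $u=u_1$ and $W'=W_{u_2}$, for which $\ell=\langle Ru_1,u_2\rangle s_{u_2}$. Otherwise take $W'=[0,B']$ from Lemma 2.3. Since $B'$ is invertible, the two functionals $\langle Ru_j,B'^T\zeta\rangle$ are independent. One of them lies outside the line containing $s_{u_1}$ and $s_{u_2}$. This proves the claim.

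*Step 3. A singular convex combination.* The set of $\zeta$ with $\epsilon s_u(\zeta)\ell(\zeta)>0$ is nonempty and open. On $u^\perp$ the form $\delta$ is negative semidefinite, and it is nonzero because $d\ge3$. So we can fix $\zeta$ in that set with $\delta(q_u(\zeta))<0$.

Put $(p_t,q_t)=(W_u+tW')^\sharp\zeta$. As $t\downarrow0$,

$$\delta(p_t)=2t\,s_u(\zeta)\ell(\zeta)+O(t^2),\qquad\delta(q_t)\to\delta(q_u(\zeta)),\qquad\langle p_t,q_t\rangle=O(t).$$

Thus $(p_t,q_t)$ satisfies (8) for small $t>0$, and $\kappa(p_t,q_t)=O(\sqrt t)$. By Step 1 and Lemma 2.4, for small $t>0$ there are $p$, $c$ and $G$ with $(p_t,q_t)=c(Gp,G^{-T}M^Tp)$.

Let $[A,B]=(W_u+tW')/(1+t)\in\partial\phi(0)$. By (3), $AG+BG^{-T}M$ is singular. Since $[AG,BG^{-T}]\in\partial\phi^G(0)$, this contradicts the hypothesis on $L$. $\square$

**Proof of Theorem 3.1.** Let $E$ be the solution space of (6), so that $\dim E\ge l$. Put $\pi_i(t)=(Jh^i(a^*)t_a,t^i_\lambda)$ and $z_i=(h^i(a^*),\lambda^{*i})$. Call a list of sets $(X_1,\dots,X_r)$ *admissible* if $t=0$ is the only $t\in E$ with $\pi_i(t)\in X_i$ for all $i$.

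The nonsmooth blocks of (2) depend on disjoint variables, so their generalized Jacobians vary independently. Hence $\phi_1,\dots,\phi_r$ pass under every scaling exactly when the list $(\mathcal N(\phi_i,z_i))_i$ is admissible. Lemma 3.1 now shows that (iii) implies (ii), and (ii) trivially implies (i).

Assume (i). We replace the sets $\mathcal N(\phi_i,z_i)$ by $\Delta(z_i)$ one at a time, and show that admissibility is preserved. At every stage, each $X_j$ is a union of subspaces of dimension at least $l_j$.

Suppose the current list is admissible and $X_i=\mathcal N(\phi_i,z_i)$. Let $t\in E$ satisfy $\pi_i(t)\in\Delta(z_i)$ and $\pi_j(t)\in X_j$ for $j\ne i$. For each $j\ne i$, choose a subspace $T_j\subset X_j$ of dimension at least $l_j$ containing $\pi_j(t)$. Then

$$E'=E\cap\bigcap_{j\ne i}\pi_j^{-1}(T_j)$$

contains $t$ and has dimension at least $l_i$. By admissibility, $\pi_i$ is injective on $E'$, and $L=\pi_i(E')$ meets $X_i$ only at zero. Since $X_i$ contains a subspace of dimension $l_i$, we get $\dim L=l_i$. Lemma 3.2 gives $\pi_i(t)=0$, and hence $t=0$. After $r$ replacements we obtain (iii). $\square$

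**Corollary 3.1.** *For $\mathrm{LCP}(M,\mathcal K)$, some choice of C-functions passes under every scaling if and only if the following holds. For each $\xi\ne0$, with $\eta=M\xi$, there is a block $i$ such that either $\langle\xi^i,\eta^i\rangle>0$, or $\langle\xi^i,\eta^i\rangle=0$ and $\delta(\xi^i)\delta(\eta^i)\ne0$.*

This is condition (iii) written out. It lies between the Cartesian $P$ and $P_0$ properties in the sense of Chen and Qi [19]. For a single cone it forces $M$ to be positive semidefinite. So assumptions of this type cannot be avoided by changing the functions, as long as the conclusion is to hold under all scalings.

## 4. A Strongly Regular Problem at Which Every Choice Fails

In Section 3 the bad scaling may depend on the functions. We now fix the problem first.

**Theorem 4.1.** *For every $d\ge3$ there are an integer $k$ and a matrix $\mathbf M$ such that $\mathrm{LCP}(\mathbf M,\mathcal K^d\times\mathbb R^k_+)$ has the following properties.*

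*(i) The KKT point $0$ is strongly regular.*

*(ii) For every C-function $\phi$ of $\mathcal K^d$ and every C-function $\psi$ of $\mathbb R^k_+$, the resulting set $\partial H(0)$ contains a singular matrix.*

In particular, $\psi$ may consist of $k$ different scalar functions. Scalings do not help, since $\phi^G$ is again a C-function.

The proof has two parts. We first find finitely many strongly regular problems on $\mathcal K^d$ at which no single $\phi$ passes. We then use sign constraints to build all of them into one problem with the same cone.

**Lemma 4.1.** *If $(\xi,M\xi)\notin\Gamma(\mathcal K)$ for every $\xi\ne0$, then $\mathrm{LCP}(M,\mathcal K)$ is strongly regular.*

**Proof.** This is the usual secant argument, as in [15]. By compactness, $\|M\xi-\eta\|\ge c\|(\xi,\eta)\|$ on the closed cone $\Gamma$, for some $c>0$. Thus $(x,y)\mapsto Mx-y$ maps $\Omega$ bi-Lipschitz onto a closed subset of $\mathbb R^n$. The set $\Omega$ is homeomorphic to $\mathbb R^n$ through $(x,y)\mapsto x-y$, so the image is also open, by invariance of domain. Hence the image is $\mathbb R^n$.

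It follows that the perturbed KKT system $Ma-\lambda=b$, $(a-b',\lambda)\in\Omega$ has a unique solution, which is Lipschitz in $(b,b')$. $\square$

Fix $d\ge3$, and let $\mathcal R$ be the open set of matrices that satisfy the hypothesis of Lemma 4.1 for $\mathcal K^d$. Since $\langle\xi,\eta\rangle\le0$ on $\Gamma$, it contains all positive definite matrices. Let $\mathcal R_0$ be the connected component that contains them.

The set $\Gamma$ is invariant under $(\xi,\eta)\mapsto(\eta,\xi)$ and $(\xi,\eta)\mapsto(G\xi,G^{-T}\eta)$, and it contains $\mathbb R^d\times\{0\}$. So the matrices in $\mathcal R$ are invertible, and the maps $M\mapsto M^{-1}$ and $M\mapsto G^{-T}MG^{-1}$ preserve $\mathcal R$. They preserve positive definiteness, so they also preserve $\mathcal R_0$.

**Lemma 4.2.** *If $\delta(p)\delta(q)<0$, then $q=M^Tp$ for some $M\in\mathcal R_0$.*

**Proof.** Let $M=I+be^T$ with $b\in\mathcal K^d$. By Lemma 2.1, $Ve\in\mathcal K^d$ for all $V\in\partial\Pi(0)$. Therefore

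$$\det(I-V+VM)=1+\langle Ve,b\rangle\ge1.\tag{9}$$

Lemma 2.2(a), applied to $\phi_{\rm NR}$, gives $M\in\mathcal R$. Shrinking $b$ to zero shows that $M\in\mathcal R_0$.

For $|\theta|<1$, take $p_\theta=(\theta,1,0,\dots,0)$ and $b=\frac3{1+\theta}(1,1,0,\dots,0)$. Then $q_\theta=M^Tp_\theta=(\theta+3,1,0,\dots,0)$, and

$$\delta(p_\theta)=\theta^2-1<0,\qquad3<\delta(q_\theta)<15,\qquad\langle p_\theta,q_\theta\rangle=\theta^2+3\theta+1.$$

So $\kappa(p_\theta,q_\theta)\to\pm\infty$ as $\theta\to\pm1$, and it takes every real value. Lemma 2.4 and the invariance of $\mathcal R_0$ settle the case $\delta(p)<0<\delta(q)$. For the other case, exchange $p$ and $q$ and invert the matrix. $\square$

**Proposition 4.1.** *There are $M_1,\dots,M_N\in\mathcal R_0$ with the following property. For every C-function $\phi$ of $\mathcal K^d$, the matrix $A+BM_j$ is singular for some $j\le N$ and some $[A,B]\in\partial\phi(0)$.*

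**Proof.** Let $M_1,M_2,\dots$ be dense in $\mathcal R_0$. Suppose that for every $N$, some C-function $\phi_N$ violates the assertion. All matrices in $\partial\phi_N(0)$ then have rank $d$. By Lemma 2.3, one of them is of the form $[A_0,0]$. Replacing $\phi_N$ by $A_0^{-1}\phi_N$, we may assume that it is $[I,0]$. Since $\partial\phi_N(0)$ is convex,

$$\det(A+BM_j)>0\qquad\text{for all }[A,B]\in\partial\phi_N(0),\ j\le N.\tag{10}$$

We have no uniform bounds on the functions $\phi_N$, so we take limits only of subspaces and unit vectors.

*Step 1. If $W_N\in\partial\phi_N(0)$, and vectors in the ranges of $W_N^\sharp$ converge along a subsequence to $(p,q)$, then $\delta(p)\delta(q)\ge0$.*

Multiply $W_N$ on the left by $(W_NW_N^T)^{-1/2}$. This makes its rows orthonormal, and it preserves both the range of $W_N^\sharp$ and the signs in (10). A subsequence of these matrices converges to some $W=[A,B]$ of rank $d$, and $(p,q)=W^\sharp\zeta$ for some $\zeta$.

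By (10) and density, the polynomial $M\mapsto\det(A+BM)$ is nonnegative on $\mathcal R_0$. It is not identically zero, because a generic graph is complementary to $\ker W$. It is affine in each entry of $M$, hence harmonic. By the minimum principle it is positive on $\mathcal R_0$. If $\delta(p)\delta(q)<0$, then $\zeta\ne0$, and Lemma 4.2 together with (3) gives a zero of this polynomial in $\mathcal R_0$. This proves Step 1.

*Step 2. A connected set of limiting directions.* Fix five pairwise nonparallel null vectors $u_1,\dots,u_5\in\mathcal K^d$, and put

$$S_j=S(u_j)\ \ (j\le5),\qquad S_6=\mathbb R^d\times\{0\},\qquad S_7=\{0\}\times\mathbb R^d.$$

By Lemma 2.3, choose $W_{N,j}\in\partial\phi_N(0)$ such that $W_{N,j}^\sharp$ is an isomorphism onto $S_j$. The set

$$Y_N=\left\{\left(\frac{W^\sharp_{N,j}\zeta}{\|W^\sharp_{N,j}\zeta\|}\right)_{j=1}^7\ \middle|\ \|\zeta\|=1\right\}$$

is compact and connected, and its $j$-th projection is the whole unit sphere of $S_j$. A subsequence of the sets $Y_N$ converges in the Hausdorff metric to a set $Y$ with the same three properties.

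To each point $((p_j,q_j))_{j=1}^7$ of $Y$ we attach two quadratic forms on $\mathbb R^7$:

$$\alpha(c)=\delta\Big(\sum_jc_jp_j\Big),\qquad\beta(c)=\delta\Big(\sum_jc_jq_j\Big).$$

A nonnegative combination of the seven components of a point of $Y_N$ lies in the range of $W^\sharp$ for some convex combination $W$ of the $W_{N,j}$. Step 1 therefore gives

$$\alpha(c)\beta(c)\ge0\qquad\forall c\in\mathbb R^7_+.\tag{11}$$

For $j\le5$, write $(p_j,q_j)=(s_ju_j+w_j,\ t_jRu_j-w_j)$ as in the definition of $S(u_j)$. Let $Z$ be the closed subset of $Y$ on which $w_1=\dots=w_5=0$.

*Step 3. The set $Z$ is nonempty and different from $Y$.* Since $d\ge3$, the space $S_1$ has a unit vector with $w_1\ne0$. So $Z\ne Y$.

Next, take a point of $Y$ with $(p_6,q_6)=(e,0)$. For $j\le5$ and large $t$ we have $\delta(p_j+te)>0$, so (11) gives $\delta(q_j)\ge0$. By (4), $w_j=0$. This point lies in $Z$.

*Step 4. The set $Z$ is open in $Y$.* At a point of $Z$, we have $(s_j,t_j)\ne0$ for each $j\le5$. So at least three of the $s_j$, or at least three of the $t_j$, are nonzero. We treat the first case. The second follows by exchanging $p$ with $q$ and $S_6$ with $S_7$.

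Three pairwise nonparallel null vectors are linearly independent. Also, two of the three nonzero $s_j$ have the same sign, so the sum of the corresponding $p_j$ has $\delta>0$. Hence

$$X=\operatorname{span}(p_1,\dots,p_7)\text{ has dimension}\ge3,\qquad\alpha>0\text{ somewhere on }\mathbb R^7_+.\tag{12}$$

Condition (12) is open in $Y$. It suffices to show that every point of $Y$ satisfying (12) lies in $Z$.

The space $X$ contains a vector with $\delta>0$, and $\delta$ is negative definite on the $R$-orthogonal complement of such a vector. So $\delta$ is nondegenerate on $X$. It follows that $\alpha$ has rank at least three and is an irreducible polynomial. It also follows that the radical of $\alpha$ is $\{c\mid\sum c_jp_j=0\}$. Since $p_6\ne0$ and $q_6=0$, the sixth coordinate vector lies in the radical of $\beta$ but not in that of $\alpha$. Thus $\alpha\ne\beta$.

Suppose that $w_j\ne0$ for some $j\le5$. By (4), $\alpha$ and $\beta$ have the same negative value at the $j$-th coordinate vector. So $\alpha$ takes both signs in the open orthant, and it has a simple zero on some segment there. Near that zero, $\{\alpha=0\}$ is a smooth hypersurface across which $\alpha$ changes sign. By (11), $\beta$ vanishes on this piece of hypersurface.

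The common zeros of two coprime polynomials have codimension at least two. Hence $\alpha$ divides $\beta$. Comparing values at the $j$-th coordinate vector gives $\alpha=\beta$, a contradiction. This proves Step 4.

Steps 3 and 4 contradict the connectedness of $Y$. $\square$

The next lemma will make $k$ sign constraints behave, in the limit, as if they could switch only in a prescribed order. For $\varepsilon>0$ and $1\le\nu\le k$, put

$$\omega_\nu(t)=\prod_{1\le i<\nu}(t-i\varepsilon),\qquad U_\varepsilon=\big(\omega_\nu(i\varepsilon)\big)_{\nu,i=1}^k.$$

The matrix $U_\varepsilon$ is upper triangular and nonsingular. The proof uses the classical sign argument from Gaussian quadrature.

**Lemma 4.3.** *Let $\varepsilon\downarrow0$ along a sequence, and let $\xi^\varepsilon,\beta^\varepsilon\in\mathbb R^k$ satisfy*

$$\xi^\varepsilon_i\,(U_\varepsilon^T\beta^\varepsilon)_i\le0\quad(1\le i\le k),\qquad U_\varepsilon\xi^\varepsilon\to\alpha,\qquad\beta^\varepsilon\to\beta.$$

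*Then $\alpha=\operatorname{diag}(I_{j-1},\theta,0_{k-j})(\alpha-\beta)$ for some $j\in\{1,\dots,k\}$ and $\theta\in[0,1]$.*

**Proof.** If $\beta=0$, take $j=k$ and $\theta=1$. Otherwise, let $j$ be the first index with $\beta_j\ne0$. We must show that $\alpha_j\beta_j\le0$ and that $\alpha_\nu=0$ for $\nu>j$.

On polynomials of degree less than $k$, define $\ell_\varepsilon(P)=\sum_i\xi_i^\varepsilon P(i\varepsilon)$. We have $\ell_\varepsilon(\omega_\nu)\to\alpha_\nu$ and $\omega_\nu\to t^{\nu-1}$. Hence $\ell_\varepsilon$ converges to the functional $\ell$ with $\ell(t^{\nu-1})=\alpha_\nu$.

The polynomial $b_\varepsilon=\sum_\nu\beta_\nu^\varepsilon\omega_\nu$ satisfies $b_\varepsilon(i\varepsilon)=(U_\varepsilon^T\beta^\varepsilon)_i$. Its limit vanishes to order exactly $j-1$ at the origin. By Rouché's theorem, exactly $j-1$ complex zeros of $b_\varepsilon$ tend to the origin. Collecting them gives a real factorization $b_\varepsilon=\chi_\varepsilon\rho_\varepsilon$. Here $\chi_\varepsilon$ is monic of degree $j-1$ and tends to $t^{j-1}$, while $\rho_\varepsilon$ tends to a polynomial with value $\beta_j$ at the origin.

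For small $\varepsilon$, all the numbers $\rho_\varepsilon(i\varepsilon)$ have the sign of $\beta_j$. Hence

$$\beta_j\,\xi_i^\varepsilon\,\chi_\varepsilon(i\varepsilon)\le0\qquad(1\le i\le k).$$

Summing and passing to the limit gives $\alpha_j\beta_j\le0$. Since the terms have a common sign, we also get

$$|\ell_\varepsilon(t^\nu\chi_\varepsilon)|\le(k\varepsilon)^\nu|\ell_\varepsilon(\chi_\varepsilon)|\to0\qquad(1\le\nu\le k-j).$$

Thus $\alpha_{j+\nu}=0$. $\square$

**Proof of Theorem 4.1.** The set $\mathcal R_0$ is open and connected. So there is a polygonal path in $\mathcal R_0$ that changes one matrix entry at a time and whose vertices $P_0,\dots,P_k$ include $M_1,\dots,M_N$ from Proposition 4.1. Write $P_j-P_{j-1}=F_jC_j^T$ with $F_j,C_j\in\mathbb R^d$, and let $F$ and $C$ be the $d\times k$ matrices with these columns. Then

$$P_0+F\operatorname{diag}(I_{j-1},\theta,0_{k-j})\,C^T=(1-\theta)P_{j-1}+\theta P_j\in\mathcal R_0\qquad(0\le\theta\le1).\tag{13}$$

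Define

$$\mathbf M_\varepsilon=\begin{pmatrix}P_0&FU_\varepsilon\\-U_\varepsilon^TC^T&U_\varepsilon^TU_\varepsilon\end{pmatrix}.$$

We show that $\mathbf M=\mathbf M_\varepsilon$ works for all small $\varepsilon>0$. With $\alpha=U_\varepsilon\xi$ and $\beta=\alpha-C^Tx$, the equation $(y,\eta)=\mathbf M_\varepsilon(x,\xi)$ reads

$$y=P_0x+F\alpha,\qquad\eta=U_\varepsilon^T\beta.\tag{14}$$

(i) Suppose that the hypothesis of Lemma 4.1 fails along a sequence $\varepsilon\downarrow0$. For each such $\varepsilon$ there is a nonzero $(x,\xi)$ for which (14) gives $(x,y)\in\Gamma(\mathcal K^d)$ and $\xi_i\eta_i\le0$ for all $i$. Normalize so that $\|(x,\alpha)\|=1$, and pass to a subsequence along which $x$, $\alpha$, $\beta$ and $y$ converge.

By Lemma 4.3, the limits satisfy $\alpha=\operatorname{diag}(I_{j-1},\theta,0_{k-j})C^Tx$. In particular, $x\ne0$. By (13), $y=Px$ for some $P\in\mathcal R_0$. But $(x,y)\in\Gamma(\mathcal K^d)$, which contradicts the definition of $\mathcal R$. So Lemma 4.1 applies for all small $\varepsilon$.

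(ii) Let $\phi$ and $\psi$ be given. Proposition 4.1 yields $j\in\{0,\dots,k\}$, $[A,B]\in\partial\phi(0)$ and $x\ne0$ with $(A+BP_j)x=0$. Put

$$\alpha=\operatorname{diag}(I_j,0_{k-j})C^Tx,\qquad\xi=U_\varepsilon^{-1}\alpha,$$

and define $y$ and $\eta$ by (14). Then $y=P_jx$, so $Ax+By=0$.

The vector $\alpha$ is supported on the first $j$ coordinates, and $\beta$ on the others. Since $U_\varepsilon$ is upper triangular, $\xi_i=0$ for $i>j$ and $\eta_i=0$ for $i\le j$. Thus $(\xi,\eta)\in\Gamma(\mathbb R^k_+)$, and Lemma 2.2(a) gives $W\in\partial\psi(0)$ that annihilates $(\xi,\eta)$.

The element of $\partial H(0)$ formed from $[A,B]$ and $W$ annihilates the nonzero vector with $a=s=(x,\xi)$ and $\lambda=(y,\eta)$. $\square$

## 5. Examples

**Example 5.1.** Clarke's test can depend on the units in which a constraint is written. Consider $\mathrm{LCP}(M,\mathcal K^3)$ with

$$M=I+(8,8,0)^Te^T=\begin{pmatrix}9&0&0\\8&1&0\\0&0&1\end{pmatrix}.$$

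By the proof of Lemma 4.2, the natural residual passes and the problem is strongly regular. However, $\xi^TM\xi=-3$ for $\xi=(1,-2,0)^T$. By Corollary 3.1, every C-function fails under some scaling.

For the natural residual it is enough to write the constraint as $3a\in\mathcal K^3$. Put $v_\pm=(1,\tfrac12,\pm\tfrac{\sqrt3}2)^T/\sqrt2$ and

$$V=I-\tfrac12(v_+v_+^T+v_-v_-^T)=\frac18\begin{pmatrix}4&-2&0\\-2&7&0\\0&0&5\end{pmatrix}\in\partial\Pi(0).$$

With $G=3I$ we obtain the singular matrix

$$(I-V)G+VG^{-T}M=\frac13\begin{pmatrix}7&2&0\\7&2&0\\0&0&4\end{pmatrix}.$$

**Example 5.2.** The separation into blocks is essential in Theorem 4.1. Let $\mathrm{LCP}(M,\mathcal K)$ be strongly regular. By positive homogeneity, for each $b$ there is a unique $X(b)$ with $(X(b),MX(b)+b)\in\Omega$, and $X$ is Lipschitz. Then

$$\phi(x,y)=x-X(y-Mx)$$

is a C-function for the whole cone $\mathcal K$. It satisfies $\phi(x+\xi,y+M\xi)=\phi(x,y)+\xi$, so $A+BM=I$ for all $[A,B]\in\partial\phi(0)$.

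A function that couples all blocks and is built from the solution map therefore always passes. In particular, Theorem 4.1 is false with $k=0$.

## 6. Conclusion

We have studied Clarke's test for the SOCCVI problem with an arbitrary locally Lipschitz complementarity function on each block. If the test is required to hold under all scalings, no choice does better than the metric projector, and Theorem 3.1 gives the exact condition. Without that requirement, one three-dimensional cone together with sign constraints already yields a strongly regular problem at which every choice fails.

These results concern the full Clarke Jacobian. They do not rule out Newton methods that use only the B-subdifferential. The proof of Proposition 4.1 gives no bound on $N$, and we do not know the least number of sign constraints needed in Theorem 4.1.
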